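\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\qed}{\hfill $\Box$ \medbreak}
\newenvironment{proof}{\noindent {\bf Proof.}}{\qed}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\IN}{\textsf{in}}
\newcommand{\OUT}{\textsf{out}}
\newcommand{\pref}{\textsl{pref}}

\title{Symmetric Equilibria of Local Distributed Games\\ Need Not Terminate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an \emph{LCL game}, selfish nodes propose labels until they have solved a locally checkable labeling task. Each node has preferences over the solutions and discounts the time spent. Collet, Fraigniaud and Penna proved that, for greedily constructible tasks, these games have symmetric trembling-hand perfect equilibria, which are meant to be run as distributed algorithms. We ask whether at least one symmetric equilibrium \emph{terminates} when every node strictly prefers any solution to none.

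The answer is negative, already for vertex cover (not necessarily minimal) on a ring whose nodes see only their neighbors and use neither identities nor a common orientation. Fix any discount factor. If the value of being in the cover is a small enough positive fraction of the value of being out of it, and the ring is long enough, then in \emph{every} symmetric Nash equilibrium no node ever produces an output. This requires both a strong preference and local information. If the two values are close enough, some symmetric perfect equilibrium terminates in $O(\log n)$ rounds with high probability. If nodes observe the whole network, every greedily constructible LCL game with positive preferences has a symmetric perfect equilibrium that terminates almost surely.
\end{abstract}

\section{Introduction}

\subsection{Context and Objective}

Many randomized algorithms for \emph{locally checkable labeling} (LCL) tasks~\cite{NS95} follow one pattern. A node draws a label, keeps it if it fits the labels drawn nearby, and otherwise draws again. When some labels cost more than others, nodes have a reason to bias their draws. Collet, Fraigniaud and Penna~\cite{CFP16,CFP18} model this situation by an \emph{LCL game}, in which a node receives its preference for the final labels around it, discounted by the time at which these labels become final. They prove that the game of every greedily constructible task has a symmetric trembling-hand perfect equilibrium. They interpret this equilibrium as an algorithm that nodes are willing to follow, and they leave its round complexity open.

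That interpretation presupposes that the equilibrium produces an output. If some solutions are worthless to some nodes, a stalemate would be no surprise. Suppose, however, that all preferences are positive. Waiting forever is then the worst outcome for everybody, and a solution always remains within reach. There may be bad equilibria, but one expects the designer to be able to pick a good one.

For instance, suppose that every link of a network must be monitored by at least one of its endpoints, so that the monitors form a \emph{vertex cover}. Every node wants the matter settled and would rather not be a monitor. On a single edge this is the classical war of attrition, whose symmetric mixed equilibrium ends after a geometric number of rounds. We study whether such behavior persists in networks.

\paragraph{Existence of terminating equilibria:} Does every greedily constructible LCL game with positive preferences have a symmetric equilibrium that terminates, however slowly?

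\subsection{Our Results}

Let $\Gamma_n(a,\delta)$ be the vertex cover game on the $n$-node ring, with discount factor $\delta$, preference~$1$ for being out of the cover, and preference $a\in(0,1]$ for being in it (cf.\ Section~\ref{sec:games}). The cover need not be minimal. As in~\cite{CFP16}, a node observes only its own neighborhood. An equilibrium is \emph{symmetric} if all nodes use the same strategy, which refers neither to identities nor to an orientation of the ring. Our main result answers the question in the negative.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is $a_0>0$ such that, for every $a\in(0,a_0)$ and every $n\ge n_0(a,\delta)$, the following holds. In every symmetric Nash equilibrium of $\Gamma_n(a,\delta)$, with probability~$1$, no node ever terminates.
\end{theorem}

The task itself is trivial: all nodes could enter the cover at once, and each would receive $a>0$. Yet every symmetric equilibrium gives them~$0$. No refinement of Nash equilibrium can help. In particular, the existence theorem of~\cite{CFP16} remains true, but the suggestion made there that perfect equilibria yield efficient algorithms fails in general, even for the best symmetric equilibrium.

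A one-round computation shows where the obstacle lies. Suppose that each node enters the cover with a small probability~$f$. A node that stays out needs both neighbors to enter, and expects $f^2$. A node that enters still has to wait for its neighbors, each of which finishes if it enters or if its other neighbor does. It expects about $4af^2$, which is less when $a<1/4$.

The work is to control the later rounds. A node that sees a neighbor enter may react by entering too, and such reactions could reward the first move. Moreover, the time of a move can serve as a signal, and signals can travel around the ring. We show that the probability of having moved spontaneously, once positive, must keep growing until it reaches a constant level. While it grows slowly, reactions are negligible. Its last sharp increase on the way to that level is therefore unrewarded, which is a contradiction.

Two complementary results show that the theorem needs both a strong preference and local information.

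\begin{theorem}\label{thm:mild}
Let $\delta\in(0,1)$ and $1-(1-\delta)^2/4\le a\le 1$. For all large $n$, the game $\Gamma_n(a,\delta)$ has a symmetric trembling-hand perfect equilibrium in which all nodes terminate within $O(\log n)$ rounds with probability at least $1-1/n$. The hidden constant depends only on~$\delta$.
\end{theorem}

\begin{theorem}\label{thm:global}
Consider a greedily constructible LCL game with positive preferences, modified so that every node observes the whole graph, its own position in it, and all past proposals. This game has a symmetric trembling-hand perfect equilibrium that terminates in finite expected time.
\end{theorem}

Symmetry is needed as well. If the nodes know their positions, then the profile in which a fixed maximal independent set always stays out, and the other nodes enter at once, is a Nash equilibrium.

\subsection{Additional Related Work}

Apart from~\cite{CFP16,CFP18}, the closest work is that of Salevemula and Pai~\cite{SP25}. They design maximal independent set algorithms for rational nodes, which finish in $O(\log n)$ rounds under additional assumptions. Their nodes can send messages and can abort. These actions are absent from LCL games, where a node can only propose labels. Afek, Rafaeli and Sulamy~\cite{ARS17} prove impossibility results for rational agents on rings, caused by agents that pretend to be several nodes. Hirvonen, Schmid, Chatterjee and Schmid~\cite{HSCS21} transfer distributed lower bounds to best-response dynamics in graphical games. There the delay comes from the difficulty of a labeling problem, while our task can be solved without communication.

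The war of attrition goes back to Maynard Smith~\cite{MS74}; see~\cite{BN84} for its use in the supply of public goods. That a lack of common knowledge can block an action profitable to all is the lesson of Rubinstein's electronic mail game~\cite{Rub89}. Our description of a node's environment by a recursive distributional equation is the standard cavity technique (see~\cite{AS04}). The existence parts of Theorems~\ref{thm:mild} and~\ref{thm:global} use classical fixed-point arguments~\cite{Fan52,Fin64,Gli52,Nas51}. We know of no earlier LCL game with positive preferences in which no symmetric equilibrium terminates.

\section{LCL Games}\label{sec:games}

\subsection{The model}

We recall the model of~\cite[Sections 2 and 5.1]{CFP16}. An LCL task is given by a finite alphabet $A$, a radius, and a set of \emph{good} labeled balls of that radius. A solution is a labeling in which all balls are good. The game is played in rounds $0,1,2,\dots$ In each round, the \emph{active} nodes simultaneously propose labels. A node may propose any label that, together with the labels of the terminated nodes, can be completed to a good ball around it. If the current labels make its ball good, the node \emph{terminates} and its label is final.

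The task is \emph{greedily constructible} if two conditions hold for every incomplete labeling whose balls can each be completed to a good ball. First, some choice of labels for the remaining nodes makes one of them terminate. Second, after any such choice, each ball can still be completed. In particular, every partial labeling reached in the game extends to a solution.

If the last node in the ball of $v$ terminates in round $D$, and the final ball is $B$, then $v$ receives $\delta^{D}\,\pref(B)$, where $\delta\in(0,1)$. We put $\delta^\infty=0$. A node knows the round number and the earlier proposals made in its ball. A profile is \emph{symmetric} if all nodes use the same behavioral strategy, and this strategy depends on a node's information only up to isomorphism.

In the \emph{$\eta$-perturbed} game, every available label must be given probability at least $\eta$. A limit, at every information set, of Nash equilibria of these games as $\eta\to0$ is a \emph{trembling-hand perfect} equilibrium~\cite{Sel75,CFP16}. It is in particular a Nash equilibrium.

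\subsection{The vertex cover game}

The alphabet is $\{\IN,\OUT\}$ and the radius is~$1$. A ball is good if its center is \IN, or if its center is \OUT\ and all neighbors are \IN. The balls of a partial labeling can be completed exactly when no two adjacent nodes are \OUT. Proposing \IN\ always succeeds, and no round fixes two adjacent nodes to \OUT. The task is thus greedily constructible, and both labels are always available to an active node.

The game $\Gamma_n(a,\delta)$ is played on the ring $\mathbb{Z}_n$, with $\pref=a$ when the center is \IN\ and $\pref=1$ when it is \OUT. We say that a node \emph{joins} when it proposes \IN. A node terminates in the round in which it joins or in which its second neighbor joins, whichever comes first. The profile in which nobody ever joins is a symmetric Nash equilibrium. Theorem~\ref{thm:main} says that its outcome is the only symmetric equilibrium outcome.

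\section{The nature of the vertex cover game}\label{sec:nature}

\subsection{Strategies as random maps}

At the start of a round, an active node is \emph{untouched} if no neighbor has joined, and \emph{touched} if one has. A join is \emph{spontaneous} if the node was untouched, and is a \emph{reaction} otherwise. A symmetric strategy is described by independent random variables $S\in\mathbb{N}\cup\{\infty\}$ and $R(s)\in\{s+1,\dots,\infty\}$ for $s\in\mathbb{N}$. The node joins in round $S$ if it is still untouched. If it is touched by a join in round $s$, it joins in round $R(s)$ if it is still active. We call the following random map its \emph{plan}:
\[
\Psi(x)=\begin{cases} S & \text{if } S\le x,\\ R(x) & \text{otherwise,}\end{cases}
\qquad x\in\mathbb{N}\cup\{\infty\}.
\]
Two properties follow from the definition.
\begin{itemize}
\item[(P1)] $\Psi(x)\ge\min\{S,x\}$.
\item[(P2)] For a given plan, $\min\{\Psi(x),N+1\}$ depends on $x$ only through $\min\{x,N\}$.
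\end{itemize}
Let $\Psi_j$, $j\in\mathbb{Z}_n$, be independent copies of $\Psi$, with variables $S_j$ and $R_j$. We take the point of view of node~$0$, and set $W_\pm(y)=\Psi_{\pm2}\circ\Psi_{\pm3}\circ\dots\circ\Psi_{\pm(n-1)}(y)$.

\begin{fact}\label{fact:payoff}
If node $0$ never joins, node $\pm1$ joins in round $X_\pm=\Psi_{\pm1}(W_\pm(\infty))$. If node $0$ joins in round $t$, node $\pm1$ terminates in round
\[
Z_\pm(t)=\min\big\{\Psi_{\pm1}(\min\{t,W_\pm(t)\}),\ \max\{t,W_\pm(t)\}\big\}.
\]
Let node $0$ use a plan $\Phi$, and let $Y=\Phi(\min\{X_+,X_-\})$. If $Y$ is finite and $Y\le\max\{X_+,X_-\}$, its payoff is $a\,\delta^{\max\{Y,Z_+(Y),Z_-(Y)\}}$. Otherwise its payoff is $\delta^{\max\{X_+,X_-\}}$.
\end{fact}

\begin{proof}
Fix the round $y$ in which node $0$ joins. The actions of a node up to a given round depend only on the actions of its neighbors before that round. By downward induction on $j$, if node $j-1$ never joins, then node $j$ joins in round $\Psi_j\circ\dots\circ\Psi_{n-1}(y)$. The case $j=1$, $y=\infty$ gives $X_+$. The case $j=2$, $y=t$ shows that node $2$ joins in round $W_+(t)$ unless node $1$ has joined earlier, which gives $Z_+(t)$. The other side is symmetric, and the payoffs follow.
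\end{proof}

\subsection{The infinite line}

By (P2), the truncation at $N+1$ of a composition of more than $N$ plans does not depend on its input. Hence an infinite composition of independent plans defines a random variable~$X$. It satisfies $X=\Psi(X')$, where $X'$ has the law of $X$ and is independent of $\Psi$.

The \emph{line} is the decision problem of node $0$ obtained from Fact~\ref{fact:payoff} by replacing the functions $W_+,W_-$ with independent copies $X'_+,X'_-$ of $X$, independent of $\Psi_0$ and $\Psi_{\pm1}$. Its two sides are independent copies of $(X,Z)$, where $Z(t)=\min\{\Psi(\min\{t,X'\}),\max\{t,X'\}\}$. Note that $Z(t)=X$ if $X<t$, and $Z(t)\ge t$ otherwise. We write
\[
f_t=\P(S=t),\qquad F_t=\P(S\le t),\qquad q_t=\P(X\ge t),
\]
with $F_t=0$ for $t<0$. Let $\P_t$ and $\E_t$ denote conditioning on $X\ge t$, and define
\begin{gather*}
h_t=\P_t(X=t),\qquad \mu_t=\P_t(X=t,\ X'<t),\qquad \gamma_t=\E_t\big[\delta^{X-t}\big],\\
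\rho_t=\E_t\big[\delta^{Z(t)-t}\big],\qquad
u_t=\E\big[\delta^{\max\{Z_+(t),Z_-(t)\}-t}\ \big|\ X_+,X_-\ge t\big].
\end{gather*}
These five quantities are set to $0$ if $q_t=0$. Thus $h_t$ is the rate at which an active neighbor joins, and $\mu_t$ is the part of that rate due to reactions. With payoffs discounted to round $t$, a touched node gets $\gamma_t$ by never joining and $a\rho_t$ by joining now. An untouched node gets $au_t$ by joining now.

\begin{fact}\label{fact:basic}
If $q_t>0$, then $\P_t(X'<t)=F_{t-1}$ and $\P_t(X'\ge t,\,S=t)=f_t$. Moreover,
\[
h_t=f_t+\mu_t\le F_t,\qquad \gamma_t\ge h_t,\qquad \rho_t\ge F_t,\qquad \rho_t^2\le u_t\le\rho_t .
\]
\end{fact}

\begin{proof}
When $X'\ge t$, we have $X\ge t$ if and only if $S\ge t$, and $X=t$ if and only if $S=t$. Since $\P(X'\ge t)=q_t$, this gives the first two identities and the bound on $h_t$. On either of these two events, $X\ge t$ implies $Z(t)=t$, so $\rho_t\ge F_t$. The bound on $\gamma_t$ is clear. The bounds on $u_t$ follow from independence and from $z\le\max\{z,z'\}\le z+z'$ for $z,z'\ge0$.
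\end{proof}

\subsection{Coupling the ring with the line}\label{sec:coupling}

Let $\ell=\lfloor(n-1)/2\rfloor$. We use the same plans $\Psi_j$, $|j|\le\ell$, on the ring and on the line, and fresh plans for the rest of the line. Both $W_\pm(y)$ and $X'_\pm$ are then obtained by applying the \emph{shared plans} $\Psi_{\pm2}\circ\dots\circ\Psi_{\pm\ell}$ to some \emph{input}. On the ring, the input is $\Psi_{\pm(\ell+1)}\circ\dots\circ\Psi_{\pm(n-1)}(y)$. On the line, it is a copy of $X$.

A \emph{deviation from round $T$} is a random plan for node $0$, independent of the other nodes' plans, that prescribes the same actions as $\Psi_0$ before round $T$. Let $r_T$ be $\delta^{-T}$ times the supremum of the expected gains of such deviations on the line.

\begin{lemma}\label{lem:coupling}
Let $N\ge T$, and let $\mathcal{E}$ be the event that $\min\{W_\pm(y),N+1\}=\min\{X'_\pm,N+1\}$ for both signs and all $y\ge T$, including $y=\infty$. In a symmetric Nash equilibrium of the ring,
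\[
r_T\le 2\,\P(\mathcal{E}^c)+2\,\delta^{N-T}.
\]
\end{lemma}

\begin{proof}
A deviation from round $T$ matters only if node $0$ is active at the start of that round. For a given plan, consider the payoff restricted to this event and multiplied by $\delta^{-T}$. It lies in $[0,1]$. On $\mathcal{E}$, by Fact~\ref{fact:payoff} and (P2), its values on the ring and on the line are equal or are both at most $\delta^{N-T}$. So its two expectations differ by at most $\P(\mathcal{E}^c)+\delta^{N-T}$. Apply this to $\Psi_0$ and to the deviation, which gains nothing on the ring.
\end{proof}

\section{Non-existence of terminating equilibria}

This section proves Theorem~\ref{thm:main}. We fix a symmetric Nash equilibrium of $\Gamma_n(a,\delta)$ and show that $F_t=0$ for all $t$. Since the first join on the ring would be spontaneous, the theorem follows.

\subsection{Parameters}

Let
\[
\lambda=\ln(1/\delta),\qquad p=9+9/\lambda,\qquad \beta=a^{1/3},\qquad H=\lceil 4\ln(1/a)/\lambda\rceil ,
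\]
so that $\delta^{H/2}\le a^2$. The letter $C$ denotes positive constants that depend only on $\delta$ and may change from line to line. We take $a$ small in terms of $\delta$, and then $n$ large in terms of $a$ and $\delta$. In particular, we assume $2a\le\beta\le\lambda/(2p+2)$ and $\beta(H+1)\le1/2$. Note that $e^\beta\le\delta^{-1/4}$, and that $\beta H=o(a^{1/4})$ as $a\to0$.

\begin{definition}
A round $T$ is \emph{regular} if $F_T>0$, $F_{T-1}\le1/2$, and
\[
F_s\le e^{-a(T-s)}\ \text{ for all } s\le T,\qquad F_{T+k}\le16F_Te^{\beta k}\ \text{ for all } k\ge0 .
\]
For such a round we write $L=\ln(1/F_T)$.
\end{definition}

\subsection{Regular rounds do not see around the ring}

Payoffs are of order $F_T^2$, and $F_T$ may be arbitrarily small even when $n$ is fixed. An error bound that merely decays with $n$ would therefore be useless. The next lemma gives a bound relative to $F_T$.

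\begin{lemma}\label{lem:local}
Let $\xi\in(0,1)$. If $n$ is large enough in terms of $a$, $\delta$ and $\xi$, then $r_T\le\xi F_T^p$ for every regular round $T$.
\end{lemma}

\begin{proof}
In this proof, $O(\cdot)$ hides constants that depend on $a$, $\delta$ and $\xi$. Let $N=T+\lceil(pL+\ln(4/\xi))/\lambda\rceil$, so that $\delta^{N-T}\le\xi F_T^p/4$. By Lemma~\ref{lem:coupling}, it suffices to prove $\P(\mathcal{E}^c)\le\xi F_T^p/4$.

For an integer $s_0\le T$, let $\mathcal{B}$ be the event that $S_j\ge s_0$ for all nodes of the ring and that both inputs on the line are at least $s_0$. On $\mathcal{B}$, by (P1), all values computed in the compositions $W_\pm(y)$, $y\ge T$, and in the shared part of $X'_\pm$ are at least $s_0$. As $\P(X=s)\le F_s$, regularity gives
\begin{equation}\label{eq:past}
\P(\mathcal{B}^c)\le(n+2)\sum_{s<s_0}F_s\le\frac{n+2}{a}\,e^{-a(T-s_0)}.
\end{equation}

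\emph{Case 1: $L\le an/(8p)$.} Take $s_0=N+2-\ell$. Since $N-T\le n/8+O(1)$, we have $T-s_0\ge n/4$ for large $n$. There are $\ell-1$ shared plans on each side, so (P2) shows that $\mathcal{B}$ implies $\mathcal{E}$. Finally, $F_T^p\ge e^{-an/8}$, so \eqref{eq:past} is at most $\xi F_T^p/4$ for large $n$.

\emph{Case 2: $L>an/(8p)$.} Now $L$ is large and $n=O(L)$, so every fixed power of $n$ or $L$ is negligible against every fixed positive power of $1/F_T$. Take $s_0=T-\lceil(p+1)L/a\rceil$. Then \eqref{eq:past} is at most $\xi F_T^p/8$. Also $N-T\le(p+1)L/\lambda$, and regularity gives
\begin{equation}\label{eq:future}
F_{s+k}\le16F_T^{1/2}e^{\beta k}\qquad\text{for all } s\le N \text{ and } k\ge0 .
\end{equation}
Let $K=\lfloor L/(4\lambda)\rfloor$. We first show that quick reactions are rare, since otherwise a node would provoke them.

\begin{claim}\label{claim:slow}
For $0\le s\le N$, the probability $\varphi=\P(R(s)\le s+K)$ is at most $F_T^{1/9}$.
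\end{claim}

To see this, let node $0$ deviate on the ring by joining in round $s$ whenever it is still active and untouched. We compare payoffs on that event, discounted to round $s$. If $S_j>s$ for all $j$ and $R_{\pm1}(s)\le s+K$, both neighbors terminate by round $s+K$. So the deviation earns at least
\[
a\,\delta^K(1-nF_s)\varphi^2\ge aF_T^{1/4}\varphi^2/2 .
\]
In equilibrium, the ball of node $0$ can be finished in round $s+k$ only if $S_j\le s+k$ for some $j$. By \eqref{eq:future}, the equilibrium earns at most $\sum_k\delta^knF_{s+k}=O(nF_T^{1/2})$. Hence $\varphi^2=O(nF_T^{1/4})$, and the claim follows.

Call node $j$ \emph{lively} if $S_j\le N$, or if $R_j(s)\le s+K$ for some round $s\in[s_0,N]$. These events are independent. By \eqref{eq:future} and Claim~\ref{claim:slow}, each has probability at most $F_N+O(L)F_T^{1/9}\le F_T^{1/10}$. With $M=\lceil20(p+1)\rceil$, the probability that at least $M$ nodes are lively is at most
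\[
(nF_T^{1/10})^M\le F_T^{p+1}\le\xi F_T^p/8 .
\]
Suppose that fewer than $M$ nodes are lively and that $\mathcal{B}$ holds. On each side, the shared plans contain a block of $\lfloor(\ell-1)/M\rfloor$ consecutive nodes that are not lively. The plan of such a node sends every $x\ge s_0$ to at least $\min\{x+K+1,N+1\}$. Since $(N-s_0+1)/(K+1)=O(1)$, for large $n$ the block outputs a value larger than $N$, both on the ring and on the line. By (P2), $\mathcal{E}$ holds.
\end{proof}

\subsection{Incentive constraints}

From now on, $\xi=\frac{a^2}{2}e^{-4/a}(\delta/4)^{2H+1}$, and $n$ is large enough for Lemma~\ref{lem:local}. For a regular round $T$, let
\[
\varepsilon=a^2F_T^3,\qquad I_T=\{t:\ T\le t\le T+6L/\lambda+2H+1,\ \ F_{t-1}\le1/2\}.
\]

\begin{lemma}\label{lem:incentives}
Let $T$ be regular and $t\in I_T$. Then $q_t>0$. With $g_k=\P_t(X=t+k)$ and $G_k=g_0+\dots+g_k$, we have $g_k\le h_{t+k}\le F_{t+k}$, and
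\begin{align}
a\rho_t^2&\le\varepsilon+\sum_{k\ge0}\delta^kg_k\,(2G_k+4a\rho_{t+k}),\label{eq:I1}\\
f_t\,(h_t^2-au_t)&\le\varepsilon,\label{eq:I2}\\
\mu_t\,(\gamma_t-a\rho_t)&\le\varepsilon.\label{eq:I3}
\end{align}
\end{lemma}

\begin{proof}
We have $q_t=\prod_{s<t}(1-h_s)$, where $h_s\le F_s\le1/2$. Since $\sum_{s<T}F_s\le1/a$, we get $q_t\ge e^{-2/a}2^{-(t-T)}$. The bounds on $g_k$ follow from Fact~\ref{fact:basic}.

Let $v_t$ be the expected payoff of $\Psi_0$ on the line, discounted to round $t$, given that node $0$ is active and untouched at the start of that round. Consider three deviations from round $T$.
\begin{itemize}
\item Join in round $t$ whenever active and untouched. The gain is $\delta^tq_t^2(1-F_{t-1})(au_t-v_t)$.
\item Instead of joining spontaneously in round $t$, never join. Both neighbors join in that round with conditional probability $h_t^2$, so the gain is at least $\delta^tq_t^2f_t(h_t^2-au_t)$.
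\item Instead of reacting in round $t$, never join. The pair $(\Psi_0,X_-)$ has the law of $(\Psi,X')$, so node $0$ reacts in round $t$ to its left neighbor with probability $\mu_tq_t\cdot q_t$. The same holds on the right. The gain is $2\delta^tq_t^2\mu_t(\gamma_t-a\rho_t)$.
\end{itemize}
Each gain is at most $\delta^Tr_T$. Therefore $au_t-v_t$ and the left sides of \eqref{eq:I2} and \eqref{eq:I3} are all at most
\[
2r_Te^{4/a}(4/\delta)^{t-T}\le a^2F_T^p\,(4/\delta)^{6L/\lambda}\le a^2F_T^{p-6-9/\lambda}=\varepsilon .
\]

Since $\rho_t^2\le u_t$, it remains to bound $v_t$. Terminating with label \OUT\ contributes at most
\[
\E\big[\delta^{\max\{X_+,X_-\}-t}\mid X_+,X_-\ge t\big]\le2\sum_k\delta^kg_kG_k .
\]
The conditional probability that node $0$ joins in round $s=t+k$ is at most
\[
\frac{(f_s+2\mu_s)\,q_s^2}{(1-F_{t-1})\,q_t^2}\le 4h_s\frac{q_s}{q_t}=4g_k .
\]
Such a join pays $a\delta^ku_s\le a\delta^k\rho_s$ in expectation if it is spontaneous, and $a\delta^k\rho_s$ if it is a reaction. This proves \eqref{eq:I1}.
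\end{proof}

The first constraint limits how much a node can achieve by joining.

\begin{lemma}\label{lem:rho}
Let $T$ be regular and $T\le t\le T+2L/\lambda+2H+1$. If $F_{t+k}\le32F_t\,\delta^{-k/4}$ for all $k\ge0$, then $\rho_{t+k}\le CF_t\,\delta^{-k/4}/\sqrt a$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Let $Q=\max_k\delta^{k/4}\rho_{t+k}$. The maximum exists because $\rho\le1$. Let $k$ attain it, and put $\theta=\delta^{-k/4}$. We may assume $Q>64F_t$. Then $1/\theta\ge Q>64F_t$, so $k\le4L/\lambda$ and $F_{t+k}\le1/2$. Hence $s=t+k$ belongs to $I_T$. We have $\rho_s=Q\theta$, and for $j\ge0$,
\[
F_{s+j}\le32F_t\theta\,\delta^{-j/4},\qquad \rho_{s+j}\le Q\theta\,\delta^{-j/4}.
\]
Inequality \eqref{eq:I1} in round $s$ gives $aQ^2\theta^2\le\varepsilon+C\theta^2F_t(F_t+aQ)$. As $\varepsilon\le F_t^2$, this yields $Q\le CF_t/\sqrt a$.
\end{proof}

\subsection{Quiet rounds}

\begin{definition}
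Let $T$ be regular. A round $t$ is \emph{quiet} for $T$ if $T<t\le T+2L/\lambda+H+1$ and
\[
F_{t+H}\le\min\{1/2,\ e^{\beta(H+1)}F_{t-1}\},\qquad F_{t+k}\le16F_te^{\beta k}\ \text{ for all } k\ge0 .
\]
\end{definition}

The next lemma is the core of the proof. An untouched node that waits needs two neighbors to move, whereas a touched node needs only one. In a quiet round, waiting is good enough for untouched nodes, and this makes it strictly better than joining for touched nodes.

\begin{lemma}\label{lem:quiet}
If $t$ is quiet for $T$, then $\gamma_t\ge a^{3/4}\rho_t\ge a^{3/4}F_t$ and $\mu_t\le aF_T^2$.
\end{lemma}

\begin{proof}
Let $t\le s\le t+H$. Then $s\in I_T$ and $F_s\le2F_t$. Also $F_{s+j}\le16F_te^{\beta(H+j)}\le32F_s\delta^{-j/4}$ for all $j\ge0$. Lemma~\ref{lem:rho}, applied in round $s$, gives $a\rho_s\le C\sqrt a\,F_t$. Since $\gamma_s\ge\mu_s$, inequality \eqref{eq:I3} implies $\mu_s(\mu_s-a\rho_s)\le\varepsilon$, and so
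\[
\mu_s\le a\rho_s+\sqrt\varepsilon\le C\sqrt a\,F_t .
\]
With the notation of Lemma~\ref{lem:incentives} in round $t$, it follows that
\[
G_H\le\sum_{s=t}^{t+H}(f_s+\mu_s)\le F_{t+H}-F_{t-1}+CH\sqrt a\,F_t\le C\beta HF_t .
\]
The terms with $k\le H$ in \eqref{eq:I1} therefore sum to at most $C\beta HF_t\sum_k\delta^kg_k=C\beta HF_t\gamma_t$. By Lemma~\ref{lem:rho} in round $t$, the remaining terms sum to at most
\[
CF_t^2\sum_{k>H}(k+1)\delta^{k/2}\le CHa^2F_t^2 .
\]
Altogether,
\[
a\rho_t^2\le C\beta HF_t\gamma_t+CHa^2F_t^2 .
\]
Since $F_t\le\rho_t$, the last term is at most $a\rho_t^2/2$ for small $a$. Hence $\gamma_t\ge a\rho_t/(C\beta H)\ge a^{3/4}\rho_t$. In particular $\gamma_t-a\rho_t\ge aF_T$, and \eqref{eq:I3} gives $\mu_t\le aF_T^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose, for a contradiction, that $F$ is not identically zero.

\begin{claim}\label{claim:growth}
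There is a first round $\tau$ with $F_\tau>1/16$, and $F_s\le e^{-a(\tau-s)}$ for all $s\le\tau$.
\end{claim}

Let $T$ maximize $F_te^{-at}$, so that $F_s\le F_Te^{a(s-T)}$ for all $s$. It suffices to show that $F_T>1/16$, for then $\tau\le T$. If $F_T\le1/16$, then $T$ is regular, and the rounds $T+1,\dots,T+H+1$ are quiet for $T$. By the bound on $\mu$ in Lemma~\ref{lem:quiet},
\begin{align*}
\gamma_{T+1}&\le\sum_{s=T+1}^{T+H+1}(f_s+\mu_s)+\sum_{k>H}\delta^kF_{T+1+k}\\
&\le(e^{a(H+1)}-1)F_T+(H+1)aF_T^2+Ca^2F_T\ \le\ CaHF_T .
\end{align*}
The same lemma gives $\gamma_{T+1}\ge a^{3/4}F_T$. These bounds are incompatible for small $a$, which proves the claim.

\medskip

Now let $T$ be the \emph{last} round $t\le\tau$ such that $F_t>e^\beta F_{t-1}$. It exists, because the first round with $F_t>0$ has this property. We have
\begin{equation}\label{eq:burst}
h_T\ge f_T\ge(1-e^{-\beta})F_T\ge\beta F_T/2 .
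\end{equation}
From $T$ to $\tau$, the sequence $F$ grows by a factor of at most $e^\beta$ per round. Afterwards it is at most $1<16F_\tau$. Hence $F_{t+k}\le16F_te^{\beta k}$ whenever $T\le t\le\tau$ and $k\ge0$. Together with Claim~\ref{claim:growth}, this shows that $T$ is regular.

\begin{claim}\label{claim:u}
$u_T\le CF_T^2$.
\end{claim}

This is trivial if $F_T\ge1/32$, so assume $F_T<1/32$. Let $K=\lceil2L/\lambda\rceil$. For small $a$,
\[
\tau-T\ge\frac{L-\ln16}{\beta}\ge\frac{L}{5\beta}\ge K+H+1 .
\]
So every round $s$ with $T<s\le T+K$ is quiet for $T$. The event $\{X'=T,\ S>T,\ R(T)=s\}$ is contained in $\{X=s,\ X'<s\}$. Therefore
\[
h_Tq_T(1-F_T)\,\P(R(T)=s)\le\mu_sq_s\le aF_T^2\,q_T ,
\]
and \eqref{eq:burst} yields $\P(R(T)=s)\le4aF_T/\beta\le F_T$.

Let $k\le K$. Given $X\ge T$, the event $Z(T)\le T+k$ can occur in only three ways.
\begin{itemize}
\item $X'<T$, or $X'\ge T$ and $S=T$. By Fact~\ref{fact:basic}, this has probability $F_T$.
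\item $T\le X'\le T+k$. This has probability at most $\P_T(X\le T+k)\le\sum_{j\le k}F_{T+j}$.
\item $X'>T+k$, $S>T$ and $R(T)\le T+k$. This has probability at most $kF_T$.
\end{itemize}
Thus $\P_T(Z(T)\le T+k)\le C(k+1)e^{\beta k}F_T$. The two sides of the line are independent, so
\[
u_T\le\sum_{k\le K}\delta^k\,\P_T(Z(T)\le T+k)^2+\delta^K\le CF_T^2 ,
\]
which proves the claim.

\medskip

Finally, we apply \eqref{eq:I2} in round $T$. By \eqref{eq:burst} and Claim~\ref{claim:u},
\[
\frac{\beta^2F_T^2}{4}\le h_T^2\le au_T+\frac{\varepsilon}{f_T}\le CaF_T^2+\frac{2a^2F_T^2}{\beta}.
\]
Hence $a^{2/3}\le Ca$, which is false for small $a$. So $F$ is identically zero. \qed

\section{Existence of terminating equilibria}

\subsection{Mild preferences: proof of Theorem~\ref{thm:mild}}

Let $x=(1-\delta)/2$, so that $a\ge1-x^2$, and let $0<\eta<x$. We represent a strategy by its realization plan~\cite{vS96}. This lists, for each local history, the product of the probabilities of the node's own actions in that history. The strategies of the $\eta$-perturbed game that ignore identities and orientation, and satisfy $F_0\ge1-x$, form a nonempty compact convex subset of a countable product of intervals. A node's payoff is affine in its own realization plan and, by discounting, jointly continuous.

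The Fan--Glicksberg theorem~\cite{Fan52,Gli52} states that a correspondence from such a set to itself, with closed graph and nonempty convex values, has a fixed point. It gives a strategy that is a best response to itself within this set.

Suppose that $F_0=1-x$ at this fixed point. If a node joins in round $0$, each of its neighbors fails to terminate in that round with probability $x^2$. So joining pays at least $a(1-2x^2)>1-3x^2$. Proposing \OUT\ pays at most
\[
(1-x)^2+\delta\big(1-(1-x)^2\big)=1-4x^2+2x^3<1-3x^2 .
\]
Raising $F_0$ would then be profitable. Hence the constraint $F_0\ge1-x$ is slack and, as the payoff is affine, it can be dropped. Deviations that distinguish the two neighbors gain nothing more, since they can be averaged with their mirror images. We thus have a symmetric equilibrium of the perturbed game. A subsequential limit as $\eta\to0$ is a symmetric trembling-hand perfect equilibrium with $F_0\ge1/2$.

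It remains to bound its running time. A plan with $S=0$ is the constant map $0$. If the shared plans of Section~\ref{sec:coupling} include such a plan on each side, the ring and the line coincide for node $0$. This fails with probability at most $\zeta=2^{2-\ell}$.

Let $\alpha_t$ be the probability that node $0$ is active on the ring at the start of round $t$. On the line, an active node that joins in round $t$ gets $au_t$ or $a\rho_t$, discounted to that round. Both are at least $aF_0^2\ge a/4$ by Fact~\ref{fact:basic}. On the ring, joining in round $t$ whenever active therefore earns at least $a\alpha_t/4-2\zeta$ on that event. For every $k$, the equilibrium earns at most $(\alpha_t-\alpha_{t+k})+\delta^k\alpha_t$ on the same event. Since $a\ge3/4$, we can choose $k$, depending only on $\delta$, with $\delta^k\le a/8$. Then
\[
\alpha_{t+k}\le(1-a/8)\,\alpha_t+2\zeta,\qquad\text{and so}\qquad \alpha_{jk}\le(1-a/8)^j+16\zeta/a .
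\]
For large $n$ and some $j=O(\log n)$, this is at most $1/n^2$. A union bound over the nodes completes the proof. \qed

\subsection{Global information: proof of Theorem~\ref{thm:global}}

As the graph is observed, we may fix it. Let it have $n$ nodes, and let all preferences lie in $[m,M]$ with $m>0$. The game is a finite discounted stochastic game. Its \emph{state} is the partial labeling formed by the terminated nodes, and a node is paid when its ball becomes complete.

Fix $0<\eta\le1/(2|A|)$. Given a stationary profile of the $\eta$-perturbed game, let each node choose, in each state, any distribution that is optimal for one round when its continuation payoffs are its optimal values against that profile. This correspondence has closed graph and nonempty convex values, and its fixed points are equilibria against all history-dependent deviations. This is Fink's argument~\cite{Fin64}. The correspondence commutes with the automorphisms of the graph. By averaging, as in~\cite{Nas51}, it has an invariant value at every invariant profile. Kakutani's theorem thus gives a symmetric stationary equilibrium.

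\begin{claim}\label{claim:progress}
There are $\theta_0\ge\dots\ge\theta_n>0$, independent of $\eta$, such that from every reachable state with at most $j$ active nodes, the game ends within $j$ rounds with probability at least $\theta_j$.
\end{claim}

We use induction on $j$, with $\theta_0=1$. Fix a state with $j$ active nodes, and let $x_i(b)$ be the probability that node $i$ proposes the label $b$. Say that a round makes \emph{progress} if some node terminates in it. Let $s$ be the probability of progress, and let $s_i(b)$ be this probability when $i$ proposes $b$. The state extends to a solution, and every available label has positive probability, so $s>0$.

By induction, after progress each of the $j$ nodes expects at least $m_j=m\,\delta^n\theta_{j-1}$, discounted to the current round. So the label $b$ is worth at least $m_js_i(b)$ to node $i$. Labels that are not optimal have total probability at most $\eta|A|\le1/2$. Hence the equilibrium value of $i$ is at least $m_js_i(b)/2$. This value is also at most $Ms/(1-\delta)$, because the state does not change, and $i$ is not paid, until there is progress. Therefore
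\[
s_i(b)\le Ks,\qquad\text{where } K=\frac{2M}{(1-\delta)\,m_j}.
\]
Given progress, node $i$ proposes $b$ with probability $x_i(b)s_i(b)/s\le Kx_i(b)$. Let $c=1/(2Kn|A|)$. Given progress, the probability that some node $i$ proposes a label $b$ with $x_i(b)<c$ is at most $n|A|Kc=1/2$. So some tuple of proposals makes progress and uses only labels of probability at least~$c$. It follows that $s\ge c^n$, and $\theta_j=c^n\theta_{j-1}$ satisfies the claim.

\medskip

The bound of Claim~\ref{claim:progress} passes to a subsequential limit as $\eta\to0$. This limit is a symmetric trembling-hand perfect equilibrium, and its expected number of rounds is at most $n/\theta_n$. \qed

\section{Conclusion}

The existence of a symmetric equilibrium in an LCL game does not imply the existence of an algorithm that selfish nodes will run to completion. With local information, a positive value for every solution is not enough for even one node to decide, although it is enough for termination when the whole network is observed.

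Several questions remain open. We have not determined what happens for values of $a$ between the ranges of Theorems~\ref{thm:main} and~\ref{thm:mild}. Our proof uses the absence of a common orientation, and it uses the fact that a node has only one way of waiting. In the coloring and maximal independent set games, failed proposals can carry messages, and we do not know whether these games always have terminating symmetric equilibria when preferences are positive. Finally, the time bound obtained for Theorem~\ref{thm:global} is enormous, and it would be interesting to know how slow the best equilibrium can be under global information.

\end{document}
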